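\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\pone}{\mathcal{P}_1}
\newcommand{\ptwo}{\mathcal{P}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Discrete Voronoi Games with Equal Numbers of Facilities,\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the one-round discrete Voronoi game $VG(k,l)$, two players compete for $n$ users in Euclidean $d$-space. The first player, $\pone$, opens $k$ facilities anywhere in the space. The second player, $\ptwo$, answers with $l$ facilities and wins the users that are strictly closer to its facilities than to those of $\pone$. When $k=l=1$, the centerpoint theorem lets $\pone$ keep $n/(d+1)$ users. We ask how this guarantee depends on the dimension when both players have $k$ facilities. We prove that $\pone$ can always keep $n/(k^C(d+1))$ users, and that for no $k$ can it be sure of a fraction larger than $1/(d+1)$. Hence, for every fixed $k$, the worst-case share of $\pone$ is $\Theta(1/d)$. We also prove that if $d\ge2$ and $k\ge d^{C'\log d}$, then this share lies between $1/(5k)$ and $1/(k+1)$. Here $C$ and $C'$ are very large absolute constants. The proofs show that the strategies exist, but do not give efficient algorithms.
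\end{abstract}

\section{Introduction}

A facility location problem asks where to open a few facilities so that a given population of users is served well. When only one facility is opened, classical geometry often supplies the answer. The center of the smallest enclosing ball is best for the most distant user, while a centerpoint has many users on every side.

In \emph{competitive} facility location, which goes back to Hotelling~\cite{hotelling}, the facilities belong to rival firms and every user visits the nearest one. Hakimi~\cite{hakimi} formalized the case in which a leader opens all of its facilities before a follower replies. The follower has a strong advantage, since it can open a facility right beside each facility of the leader.

\emph{Voronoi games} are the geometric form of this contest. Ahn et al.~\cite{ahn} and Cheong et al.~\cite{cheong} let the players compete for length or area. Banik, Bhattacharya and Das~\cite{bbd} let them compete for a finite set of users. Banik, De Carufel, Maheshwari and Smid~\cite{bdms} used centerpoints and weak $\epsilon$-nets to bound what $k$ facilities can keep against a single rival facility, in two and three dimensions. Their starting point, one facility against one, extends to $\R^d$ with a loss that is only linear in $d$. Their constructions for many facilities rest on coverings whose size is exponential in $d$. Which of these behaviours is the true one when the players have equally many facilities? We show that it is the linear one.

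\subsection{Preliminaries and Related Work}

Throughout, $U$ is a set of $n$ users in $\R^d$, not necessarily in general position. We write $B(p,r)$ for the closed Euclidean ball with center $p$ and radius $r$. Logarithms are in base $2$. A point $q$ \emph{steals} a user $u$ \emph{from} a point $f$ if $|u-q|<|u-f|$.

\begin{definition}[The Game $VG(k,l)$ and the Worst-Case Share]
First $\pone$ selects a set $F$ of $k$ points of $\R^d$, and then $\ptwo$ selects a set $Q$ of $l$ other points. A user is won by $\ptwo$ if some point of $Q$ steals it from every point of $F$. All other users are \emph{kept} by $\pone$. We denote by $\sigma_d(k,l)$ the infimum, over all finite nonempty $U\subset\R^d$, of the fraction of $U$ that $\pone$ keeps under optimal play.
\end{definition}

Additional facilities never hurt their owner, so a strategy may use fewer points than allowed. If a closed convex set contains the users under consideration, then projecting a facility onto it does not increase its distance to any of them.

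The \emph{depth} of a point $f$ in a finite set $X$ is the least number of points of $X$ in a closed half-space containing $f$. Any one point fails to steal from $f$ at least that many points of $X$. By the centerpoint theorem~\cite{matousek}, some point of $\conv X$ has depth at least $|X|/(d+1)$. This is tight for the game: $\sigma_d(1,1)=1/(d+1)$ (refer to Chawla et al.~\cite{chawla}).

Most worst-case results concern $l=1$. Banik et al.~\cite{bdms} proved $\sigma_2(k,1)\ge1-42/k$ and $\sigma_3(k,1)\ge1-420/k$, and de Berg and van Wordragen~\cite{bw} improved the planar constant. Work on committee elections gives bounds that hold for arbitrary preferences. Jiang, Munagala and Wang~\cite{jmw} obtained $1-16/k$, and Song, Nguyen and Lin~\cite{snl} obtained $1-4.92/k$.

For general $l$, de Berg, Kisfaludi-Bak and Mehr~\cite{bkm} studied the complexity of optimal play. On a line, placing the facilities at quantiles gives $\sigma_1(k,k)\ge1/(k+1)$ (refer to Maharaj~\cite[Lemma 8]{maharaj}). We know of no published positive lower bound on $\sigma_d(k,k)$ for $k,d\ge2$. Convexity of the cells of $\ptwo$, which is all that weak nets for convex sets use, cannot give one. For example, a hyperplane through two facilities bounds two open half-spaces that avoid both and may contain nearly all users.

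The case $l=k$ is the only one in which the dimension can drive a positive share to zero. The share is zero for $l>k$, and for $l<k$ the method of~\cite{snl} gives a positive bound independent of $d$. Both facts are explained in Section~\ref{sec:strategies}. Our main result is
\[
\frac{1}{k^C(d+1)}\le\sigma_d(k,k)\le\frac1{d+1}\qquad\text{for all }k,d\ge1
\]
(refer to Theorem~\ref{thm:few}). We also show that $1/(5k)\le\sigma_d(k,k)\le1/(k+1)$ when $d\ge2$ and $k\ge d^{C'\log d}$ (refer to Theorem~\ref{thm:many}). Here $C$ and $C'$ are absolute constants.

The idea is to make one facility of $\pone$ cost $\ptwo$ two facilities that are of little use elsewhere. In low dimensions one would look for such a facility in a smallest ball containing many users, as in the net constructions of~\cite{msw,bdms}. In high dimensions we measure a set by how far its users extend in any single direction. The other $k-1$ facilities are placed with the help of a fixed-point lemma from~\cite{snl}.

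Section~\ref{sec:strategies} contains the strategies for $\ptwo$ and the tools for $\pone$. The two theorems are proved in Subsections~\ref{sec:few} and~\ref{sec:many}. Section~\ref{sec:conclusion} lists what remains open.

\section{Strategies for $VG(k,k)$}\label{sec:strategies}

\subsection{Two Strategies for $\ptwo$}

Our first example shows that giving both players more facilities never lifts $\pone$ above the centerpoint bound.

\begin{lemma}\label{lem:star}
For all $k,d\ge1$, we have $\sigma_d(k,k)\le1/(d+1)$.
\end{lemma}

\begin{proof}
Let $\theta_0,\dots,\theta_d$ be unit vectors with $\ip{\theta_i}{\theta_j}=-1/d$ for $i\ne j$. The users are the points $2^i\theta_j$, where $1\le i\le N$ and $0\le j\le d$. Given $F$, let $f_1$ be a point of $F$ of least norm. The simplex spanned by the $\theta_j$ contains $B(0,1/d)$, so by symmetry we may assume that $\ip{f_1}{\theta_0}\ge|f_1|/d$.

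Put $\lambda=|f_1|/d$ if $f_1\ne0$, and $\lambda=1/d$ otherwise. Player $\ptwo$ selects $q_1=f_1-\lambda\theta_0$, together with $q_f=-2d|f|\theta_0$ for every other $f\in F$. Consider a user $u$ that is not on the ray through $\theta_0$, so that $\ip{u}{\theta_0}=-|u|/d$. Let $f$ be a point of $F$ nearest to $u$. Player $\ptwo$ wins $u$ in each of the following cases.
\begin{enumerate}
\item If $f=f_1$, then $|u-q_1|^2-|u-f_1|^2\le\lambda(\lambda-2|u|/d-2|f_1|/d)<0$.
\item If $f\ne f_1$ and $|u|>2d^2|f|$, then
\[
|u-q_f|^2=|u|^2-4|f||u|+4d^2|f|^2<|u|^2-2|f||u|\le|u-f|^2 .
\]
\item If $f\ne f_1$ and $|u|<|f|/(4d^2)$, then $f_1\ne0$, since the origin is nearer to $u$ than $f$ is. Thus $|q_1|^2\le(1-1/d^2)|f_1|^2$, and
\[
|u-q_1|\le|u|+\left(1-\frac1{2d^2}\right)|f|<|f|-|u|\le|u-f| .
\]
\end{enumerate}
The number of users $u$ to which no case applies is bounded in terms of $k$ and $d$. Apart from them, $\pone$ keeps at most one ray. Now let $N\to\infty$.
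\end{proof}

The second example is an easy application of the description of the follower's replies on a line, due to Spoerhase and Wirth~\cite{sw}.

\begin{lemma}\label{lem:line}
We have $\sigma_d(k,k)\le1/(k+1)$, and $\sigma_d(k,l)=0$ for $l>k$.
\end{lemma}

\begin{proof}
Place users at $3,3^2,\dots,3^n$ on a line. By projection, we may assume that $F\subset[3,3^n]$. Then $F$ cuts the line into at most $k+1$ open intervals. One point wins all users in an unbounded interval. In an interval $(f,f')$, a point just to the right of $f$ wins all users outside $(f'/2,f')$, hence all but at most one. So $k+1$ points leave $\pone$ with at most $2k$ users. With $k$ points, $\ptwo$ gives up at most $n/(k+1)$ more. Let $n\to\infty$.
\end{proof}

Stealing is an open condition, and $F$ can be confined to a compact set. A sufficiently small perturbation of the users therefore does not help $\pone$, so both lemmas also hold for users in general position.

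\subsection{A General Strategy for $\pone$}

We use the following result of~\cite{snl}, in the form given by Charikar, Ramakrishnan and Wang~\cite[Lemma 1]{crw}.

\begin{theorem}[Song, Nguyen and Lin (2026)]\label{thm:snl}
Suppose that finitely many voters each rank a finite set of candidates in a linear order, and let $0<s<1$. There is a probability distribution $\pi$ on the candidates such that, for every candidate $c$, at most an $s$-fraction of the voters $v$ satisfy
\[
\pi(\{c' : v\text{ ranks }c'\text{ at least as high as }c\})<s .
\]
\end{theorem}

\begin{definition}[$s$-System]
An \emph{$s$-system} for a finite set $A\subset\R^d$ consists of balls $B_u=B(u,r_u)$, $u\in A$, with $0\le r_u\le\operatorname{diam}A$, such that
\begin{enumerate}
\item[(S1)] every point of $\R^d$ is interior to at most $s|A|$ of the balls;
\item[(S2)] for every $X\subseteq A$, some point lies in at least $s|X|$ of the balls $B_u$, $u\in X$.
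\end{enumerate}
The \emph{power} of a point $p$ with respect to $u$ is $P_u(p)=|u-p|^2-r_u^2$.
\end{definition}

\begin{lemma}\label{lem:system}
Every finite nonempty $A\subset\R^d$ has an $s$-system, for every $0<s<1$.
\end{lemma}

\begin{proof}
Let $S_i$ be a finite $(1/i)$-dense subset of $\conv A$. Let each $u\in A$ rank $S_i$ by distance, breaking ties arbitrarily, and take $\pi_i$ from Theorem~\ref{thm:snl}. Let $r_u^i$ be the least $r$ with $\pi_i(B(u,r))\ge s$. The resulting balls satisfy (S1) at the points of $S_i$. By averaging, they satisfy (S2) with witness points in $\conv A$.

Pass to a subsequence along which the radii and the finitely many witnesses converge. The limit balls are closed, so they satisfy (S2). If a point violated (S1) for them, then so would its projection onto $\conv A$. For large $i$, a nearby point of $S_i$ would then violate (S1) for the radii $r_u^i$.
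\end{proof}

By applying (S2) $k$ times, $\pone$ can hit the balls of a $1-(1-s)^k$ fraction of the users. By (S1), each point of $\ptwo$ wins at most $sn$ of these users. Thus $\sigma_d(k,l)\ge1-(1-s)^k-ls$, which is the argument of~\cite{snl} with $l$ rivals. The bound is positive for small $s$ if $l<k$, and never if $l=k$. The next lemma says what is needed to gain the missing facility.

\begin{lemma}\label{lem:zone}
Let $k\ge2$, let $G\subseteq U$ and $H\subseteq A\subseteq U$, and fix an $s$-system for $A$. Suppose that a point $f$, a set $Z\subseteq\R^d$ and numbers $\eta,b\ge0$ satisfy the following.
\begin{enumerate}
\item The depth of $f$ in $G$ is at least $2\eta$.
\item Every point outside $Z$ steals from $f$ at most $\eta/k$ users of $G$.
\item Every point of $Z$ is interior to at most $b$ of the balls $B_u$, $u\in H$.
\end{enumerate}
Then $\pone$ can keep at least $\min\{\eta,\ s(|H|-ks|A|)-2b\}$ users in $VG(k,k)$.
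\end{lemma}

\begin{proof}
Say that a set of points \emph{covers} $u\in H$ if it meets $B_u$. Let $F'$ be a set of at most $k-1$ points that covers as many users of $H$ as possible, and let $H'$ be the set of these users. Player $\pone$ selects $F'\cup\{f\}$.

If $Q$ has at most one point in $Z$, then $\pone$ keeps at least $2\eta-k\cdot\eta/k=\eta$ users of $G$.

Otherwise, let $Q'$ be obtained from $Q$ by removing two points of $Z$. A point that wins $u\in H'$ is interior to $B_u$. So the two removed points win at most $2b$ users of $H'$, and the set $S\subseteq H'$ won by $Q'$ has size at most $ks|A|$. By (S2), some point $y$ covers at least $s(|H|-|S|)$ users of $H\setminus S$. The set $Q'\cup\{y\}$ has at most $k-1$ points, so the choice of $F'$ gives
\[
|H'|-|S|\ge s(|H|-|S|)\ge s(|H|-ks|A|). \qedhere
\]
\end{proof}

In one application, $Z$ will be a small ball. The following lemma shows that such a ball is of little use against users whose power at its center is large. The reason is that many short moves can be combined into one.

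\begin{lemma}\label{lem:merge}
Fix an $s$-system for $U$, a point $p$ and a set $Y\subseteq U$ with $P_u(p)\ge1$ for all $u\in Y$. There is a set $H\subseteq Y$ with $|H|\ge|Y|-64sn$ such that every point of $B(p,1/128)$ is interior to at most $sn/16$ of the balls $B_u$, $u\in H$.
\end{lemma}

\begin{proof}
Take $p=0$. As long as some $z_i\in B(0,1/128)$ is interior to the balls of more than $sn/16$ remaining users of $Y$, remove the set $X_i$ of these users. By (S1), $|X_i|\le sn$. It suffices to show that there cannot be $64$ such steps.

If there are, let $q=2\sum_{i=1}^{64}\varepsilon_iz_i$, where the $\varepsilon_i$ are independent uniform signs. Then $|q|\le1$. For $u\in X_i$, the inequality $P_u(z_i)<0$ gives $2\ip{u}{z_i}>P_u(0)$. With probability at least $1/4$, we have both $\varepsilon_i=1$ and $\sum_{j\ne i}\varepsilon_j\ip{u}{z_j}\ge0$. In that event,
\[
P_u(q)=P_u(0)-2\ip{u}{q}+|q|^2<-P_u(0)+1\le0 .
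\]
The expected number of balls with $q$ in their interior therefore exceeds $64\cdot\frac{sn}{16}\cdot\frac14=sn$. This contradicts (S1).
\end{proof}

\subsection{Narrow Sets of Users}

\begin{definition}[Narrow Set]
Let $w>0$. A finite set $X$ is \emph{$(w,b)$-narrow at $p$} if, for every unit vector $e$, at most $b$ points $u\in X$ satisfy $\ip{u-p}{e}>w$.
\end{definition}

A narrow set can be far larger than a ball of radius $w$, but in the game it behaves much like one. Part (a) below is the usual squared-distance descent step, familiar from the perceptron algorithm. Part (c) adapts the proof of the centerpoint theorem.

\begin{lemma}\label{lem:narrow}
Let $X$ be finite and nonempty.
\begin{enumerate}
\item[(a)] If $X$ is not $(w,b)$-narrow at $p$, then there is a point $p'$ such that $|u-p'|^2<|u-p|^2-w^2$ for more than $b$ points $u\in X$.
\item[(b)] If $X$ is $(w,b)$-narrow at $p$, $|f-p|\le w$ and $|q-p|\ge3w$, then $q$ steals from $f$ at most $b$ points of $X$.
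\item[(c)] If $X$ is $(w,|X|/2)$-narrow at $p$, then some $f\in B(p,w)$ has depth at least $|X|/(2d+2)$ in $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $p=0$. For (a), let $p'=we$, where $e$ is a direction that violates narrowness. For (b), a stolen point $u$ satisfies
\[
2\ip{u}{q-f}>(|q|-|f|)(|q|+|f|)\ge2w|q-f| .
\]

For (c), consider $B(0,w)$ together with the sets $\conv Y$, for all $Y\subseteq X$ with $|X\setminus Y|<|X|/(2d+2)$. Any $d+1$ of these sets $Y$ have a common subset $Y_0$ with $|Y_0|>|X|/2$. If $\conv Y_0$ missed $B(0,w)$, then a unit vector $e$ would satisfy $\ip{u}{e}>w$ on $Y_0$, contrary to narrowness. By Helly's theorem, the ball and all the hulls have a common point $f$. Suppose that a closed half-space contains $f$ and fewer than $|X|/(2d+2)$ points of $X$. The points outside it form one of the sets $Y$, and $f\notin\conv Y$, a contradiction.
\end{proof}

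\section{Voronoi Game in $d$ Dimensions}

\subsection{Bounds for $VG(k,k)$, Where $k$ Is Arbitrary}\label{sec:few}

In this subsection, $k\ge2$. We fix the constants
\[
a=2^{-9},\qquad\delta=a^2/32,\qquad I=\delta^{-2},
\]
and define $\eta$ and $t$ by
\[
\eta=\frac{3^{-I-1}\,n}{4d+4},\qquad tn=(32k)^{-I}\,\frac{\eta}{k}.
\]
In particular, $kt\le1/8$ and $64t\le1/8$. We shall show that $\pone$ can keep $tn/(16k)$ users.

Fix a $t$-system for $U$. The $\lceil n/2\rceil$-th smallest of the numbers $P_u(p)$ is a continuous function of $p$ that tends to infinity with $|p|$. Let it attain its minimum $\lambda$ at the point $o$, and put
\[
V=\{u\in U:P_u(o)\le\lambda\},\qquad\text{so that}\quad|V|\ge n/2 .
\]
If $\lambda\le0$, then $o\in B_u$ for all $u\in V$. By (S1), a facility at $o$ keeps at least $n/2-ktn\ge n/4$ users, and we are done. Otherwise, we rescale so that $\lambda=1$. Then
\begin{equation}\label{eq:median}
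\text{for every point $p$, at least $n/2$ users satisfy $P_u(p)\ge1$.}
\end{equation}
Moreover, $V$ is $(1,tn)$-narrow at $o$, by Lemma~\ref{lem:narrow}(a) and (S1).

\begin{lemma}\label{lem:shrink}
Let $X\subseteq V$ and $0<x<1$, with $x^I|X|\ge tn$. There is a set $X'\subseteq X$ with $|X'|\ge x^I|X|$ that is $(\delta,x|X'|)$-narrow at some point.
\end{lemma}

\begin{proof}
Start from $X_0=X$ and $p_0=o$. Suppose that $X_i$ is not $(\delta,x|X_i|)$-narrow at $p_i$. Lemma~\ref{lem:narrow}(a) gives a point $p_{i+1}$ and a set $X_{i+1}\subseteq X_i$ with $|X_{i+1}|>x|X_i|$, on which $P_u(p_{i+1})<P_u(p_i)-\delta^2$. After $I$ such steps, more than $tn$ users would have $P_u(p_I)<1-I\delta^2=0$. This contradicts (S1), so the process stops earlier.
\end{proof}

Apply Lemma~\ref{lem:shrink} to $V$ with $x=1/3$. We obtain a point $p$ and a set $G_0\subseteq V$ that is $(\delta,|G_0|/3)$-narrow at $p$, where $|G_0|\ge3^{-I}n/2$. The strategy of $\pone$ depends on the shape of $V$ as seen from $p$.

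\begin{lemma}\label{lem:case1}
If $V$ is $(a,\eta/k)$-narrow at $p$, then $\pone$ can keep $tn/8$ users.
\end{lemma}

\begin{proof}
Since $\eta/k\le|V|/2$, Lemma~\ref{lem:narrow}(c) gives a point $f\in B(p,a)$ whose depth in $V$ is at least $n/(4d+4)\ge2\eta$. Let $Z=B(p,3a)$. By Lemma~\ref{lem:narrow}(b), a point outside $Z$ steals from $f$ at most $\eta/k$ users of $V$.

We have $3a<1/128$. By~\eqref{eq:median} and Lemma~\ref{lem:merge}, there is a set $H$ of at least $n/2-64tn\ge3n/8$ users such that every point of $Z$ is interior to at most $tn/16$ of their balls. Apply Lemma~\ref{lem:zone} with $G=V$, $A=U$ and $s=t$. The second term of its bound is at least $t(3n/8-n/8)-tn/8=tn/8$, and $\eta\ge tn$.
\end{proof}

In the other case, $Z$ will be the complement of a small ball.

\begin{lemma}\label{lem:case2}
If $V$ is not $(a,\eta/k)$-narrow at $p$, then $\pone$ can keep $tn/(16k)$ users.
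\end{lemma}

\begin{proof}
We first check that $|p-o|\le2$. If not, let $e$ be the unit vector pointing from $o$ to $p$. At least $2|G_0|/3>tn$ users of $G_0$ satisfy $\ip{u-p}{e}\ge-\delta$, and hence $\ip{u-o}{e}>1$. This is impossible, as $V$ is $(1,tn)$-narrow at $o$. It follows that $V$ is $(3,tn)$-narrow at $p$. From now on, $p$ is the origin.

By assumption, there is a unit vector $e$ such that $X=\{u\in V:\ip{u}{e}>a\}$ has more than $\eta/k$ elements. Apply Lemma~\ref{lem:shrink} to $X$ with $x=1/(32k)$. We obtain a set $A\subseteq X$ with $|A|\ge tn$ that is $(\delta,|A|/(32k))$-narrow at some point $g$. Some $u\in A$ has $\ip{u-g}{e}\le\delta$, so $R=|g|$ exceeds $a-\delta$. Define
\[
G=\{u\in G_0:\ip{u}{g}\le\delta R\},\qquad Z=\{q:|q-g|\ge3\delta\}.
\]
We verify the three conditions of Lemma~\ref{lem:zone}.
\begin{enumerate}
\item We have $|G|\ge2|G_0|/3\ge3^{-I-1}n$, and $G$ is $(\delta,|G|/2)$-narrow at the origin. Lemma~\ref{lem:narrow}(c) gives a point $f$ with $|f|\le\delta$ whose depth in $G$ is at least $2\eta$.

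\item Let $q\notin Z$ and $v=q-g-f$, so that $|v|\le4\delta$. Since $V$ is $(3,tn)$-narrow at the origin, all but at most $tn\le\eta/k$ users $u\in G$ have $\ip{u}{v}\le12\delta$. For these users,
\begin{align*}
|u-q|^2-|u-f|^2&=|q|^2-|f|^2-2\ip{u}{g}-2\ip{u}{v}\\
&\ge(R-3\delta)^2-\delta^2-2\delta R-24\delta\\
&\ge R(R-8\delta)-24\delta .
\end{align*}
This is positive, because $R(R-8\delta)>(a-\delta)(a-9\delta)>(32-10a)\delta$. So $q$ steals none of these users from $f$.

\item Take a new $s$-system for $A$, with $s=1/(4k)$. Let $H$ consist of the users of $A$ whose ball does not have $g$ in its interior. By (S1), $|H|\ge3|A|/4$. A point interior to the ball of $u\in H$ steals $u$ from $g$. By Lemma~\ref{lem:narrow}(b), a point of $Z$ does this for at most $b=|A|/(32k)$ users.
\end{enumerate}
The second term in the bound of Lemma~\ref{lem:zone} is at least
\[
\frac1{4k}\left(\frac{3|A|}4-\frac{|A|}4\right)-\frac{|A|}{16k}=\frac{|A|}{16k}\ge\frac{tn}{16k},
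\]
and again $\eta\ge tn$.
\end{proof}

In every case, $\pone$ keeps a fraction of at least
\[
\frac{t}{16k}=\frac1{192\,k^2\,(96k)^I\,(d+1)}\ge\frac1{k^{8I+10}\,(d+1)} .
\]
The last expression is also a valid bound for $k=1$, by the centerpoint theorem. Together with Lemma~\ref{lem:star}, this proves our main result.

\begin{theorem}\label{thm:few}
There is an absolute constant $C$ such that, for all $k,d\ge1$,
\[
\frac1{k^C(d+1)}\le\sigma_d(k,k)\le\frac1{d+1}.
\]
In particular, $\sigma_d(k,k)=\Theta(1/d)$ for every fixed $k$.
\end{theorem}

\subsection{Bounds for $VG(k,k)$, Where $k\ge d^{C'\log d}$}\label{sec:many}

We now remove the dimension from the bound when $k$ is large. In this subsection $d\ge2$, and all constants hidden in $O(\cdot)$ are absolute. The main step concerns sets whose users are scattered through a ball of moderate radius. For such sets, $\pone$ can make every one of its facilities cost two.

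\begin{lemma}\label{lem:scattered}
There is a number $D=d^{O(1)}$ with the following property. Let $k\ge4$, and let $W$ be a set of $N$ users in a ball $\Omega$ of radius $80d$. If no closed unit ball contains more than $N/(kD)$ of them, then $\pone$ can keep $Nd^{-O(\log d)}$ of them in $VG(k,k)$.
\end{lemma}

\begin{proof}
Put $w_0=1/(22\sqrt d)$. Let $\Gamma\subset\Omega$ be a set of $d^{O(d)}$ points such that every point of $\Omega$ is within distance $w_0^2/(320d)$ of $\Gamma$. Choose $\gamma=d^{-c}$, where the absolute constant $c$ is large enough that
\begin{equation}\label{eq:gamma}
\gamma\le\frac1{64},\qquad\gamma\le\frac1{4d+4},\qquad
|\Gamma|\exp\left(2-\frac1{16(d+1)\gamma}\right)\le\frac14 .
\end{equation}
Set $D=16/\gamma$ and $s=1/(kD)$. Take an $s$-system for $W$, and increase to $1$ every radius that is less than $1$. Property (S2) still holds, all radii lie in $[1,160d]$, and
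\begin{equation}\label{eq:ply}
\text{every point is interior to at most $2sN$ balls.}
\end{equation}

\emph{Clusters.} A \emph{cluster} is a triple $(A,p,w)$ with $A\subseteq W$ and $w\ge w_0$, such that $A$ is $(w,\gamma|A|)$-narrow at $p$ and $P_u(p)\le-121w^2$ for all $u\in A$. We claim that every $X\subseteq W$ with $|X|\ge N/2$ contains a cluster of size at least $\mu=(N/k)\,d^{-O(\log d)}$.

By (S2), some point $y$ lies in the balls of at least $sN/2$ users of $X$. Let $e_1,\dots,e_d$ be the standard basis. For each of these users, one of the $2d+1$ points $y$ and $y\pm e_i/(2\sqrt d)$ has power at most $-1/(4d)=-121w_0^2$. Indeed, $y$ works if $|u-y|\le1/2$. Otherwise, some coordinate of $u-y$ has absolute value at least $1/(2\sqrt d)$, and we move along that coordinate. So we can start with $w=w_0$ and a set of at least $sN/(4d+2)$ users that meets every requirement except possibly narrowness.

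While narrowness fails, apply Lemma~\ref{lem:narrow}(a). It retains more than a $\gamma$-fraction of the set and lowers the powers below $-122w^2$, so we may multiply $w^2$ by $122/121$. Since powers are at least $-(160d)^2$, this happens $O(\log d)$ times. The claim follows.

Hence there are clusters $(A_j,p_j,w_j)$ with disjoint sets $A_j$, each of size at least $\mu$, that together contain at least $N/2$ users. By~\eqref{eq:ply}, $|A_j|\le2sN$. From narrowness and the identity $P_u(y)=P_u(p_j)+2\ip{u-p_j}{p_j-y}+|y-p_j|^2$, we get:
\begin{equation}\label{eq:near}
\text{if $|y-p_j|\le10w_j$, then $P_u(y)\le-w_j^2$ for all but at most $\gamma|A_j|$ users $u\in A_j$.}
\end{equation}
By Lemma~\ref{lem:narrow}(c), some $f_j\in B(p_j,w_j)$ has depth at least $|A_j|/(2d+2)$ in $A_j$. Let
\[
A_j'=\{u\in A_j:P_u(f_j)\le-w_j^2\},\qquad Z_j=B(p_j,5w_j).
\]
By~\eqref{eq:near}, $|A_j\setminus A_j'|\le\gamma|A_j|$.

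\emph{Distant points.} For $y\in\Gamma$, put $\psi_j(y)=0$ if $|y-p_j|<4w_j$, and otherwise
\[
\psi_j(y)=\frac1{|A_j|}\left|\{u\in A_j':|u-y|^2<|u-f_j|^2+w_j^2\}\right| .
\]
A user counted here has $P_u(y)<0$. It also satisfies
\[
2\ip{u-p_j}{y-f_j}>|y-p_j|^2-2w_j^2\ge2w_j(|y-p_j|+w_j)\ge2w_j|y-f_j| .
\]
Therefore, by~\eqref{eq:ply} and narrowness,
\begin{equation}\label{eq:psi}
\sum_j|A_j|\,\psi_j(y)\le2sN\qquad\text{and}\qquad\psi_j(y)\le\gamma .
\end{equation}

\emph{Sampling.} Select the clusters independently, cluster $j$ with probability $8k|A_j|/N\le16/D$. Discard a selected cluster $i$ if $Z_i$ meets $Z_j$ for another selected cluster $j$ with $w_j\ge w_i$. Each of the following events has probability at most $1/4$.
\begin{enumerate}
\item \emph{Fewer than $2k$ clusters are selected.} The expected number lies in $[4k,8k]$, so Chebyshev's inequality bounds the probability by $1/k$.

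\item \emph{At least $k$ clusters are discarded.} Fix $i$. Any $j$ that can cause $i$ to be discarded has $|p_i-p_j|\le10w_j$. By~\eqref{eq:near} and~\eqref{eq:ply}, these clusters have total size at most $4sN$. So one of them is selected with probability at most $32/D$. The expected number of discarded clusters is at most $256k/D\le k/4$, and Markov's inequality applies.

\item \emph{For some $y\in\Gamma$, the sum $S(y)$ of $\psi_j(y)$ over the selected clusters exceeds $1/(16(d+1))$.} By~\eqref{eq:psi}, $S(y)/\gamma$ is a sum of independent variables in $[0,1]$, and its mean is at most $1$. Thus $\mathbb{E}\exp(S(y)/\gamma)\le\exp(2)$. Now use Markov's inequality and~\eqref{eq:gamma}.
\end{enumerate}
Take an outcome in which none of these events occurs. Choose $k$ clusters that are selected and not discarded. Their balls $Z_j$ are pairwise disjoint, and $\pone$ places its facilities at their points $f_j$.

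\emph{The payoff.} By projection, we may assume that $Q\subset\Omega$. At least $k/2$ of the balls $Z_j$ contain at most one point of $Q$. For each such $j$, at least $(1/(2d+2)-\gamma)|A_j|\ge|A_j|/(4d+4)$ users of $A_j'$ are not stolen from $f_j$ by a point of $Q\cap Z_j$.

For $q\in Q$, let $y$ be a nearest point of $\Gamma$. The squared distances from any user of $W$ to $q$ and to $y$ differ by at most $w_0^2$. If $q\notin Z_j$, then $|y-p_j|\ge4w_j$, so $q$ steals from $f_j$ at most $\psi_j(y)|A_j|$ users of $A_j'$. The fractions of the $k$ clusters that $\pone$ keeps therefore add up to at least
\[
\frac k2\cdot\frac1{4d+4}-\frac{k}{16(d+1)}=\frac{k}{16(d+1)} .
\]
So $\pone$ keeps at least $k\mu/(16(d+1))=Nd^{-O(\log d)}$ users.
\end{proof}

\begin{theorem}\label{thm:many}
There is an absolute constant $C'$ such that, for all $d\ge2$ and $k\ge d^{C'\log d}$,
\[
\frac1{5k}\le\sigma_d(k,k)\le\frac1{k+1}.
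\]
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:line}. For the lower bound, we may take $C'$ large enough that $k\ge40(d+1)$. We may also assume that $n>k$, since otherwise $\pone$ occupies all users. Put $m=(d+1)n/k$. Rescale so that a smallest ball containing at least $m$ users is $B(o,10)$. Every open ball of radius $10$ then contains fewer than $m$ users. Let $V=U\cap B(o,80d)$. There are two cases.
\begin{enumerate}
\item Suppose that $|V|\le n/20$. Let $G=U\cap B(o,10)$, and let $f\in\conv G$ have depth at least $n/k$ in $G$. No point outside $Z=B(o,30)$ steals a user of $G$ from $f$.

Take an $s$-system for $U$ with $s=0.45/k$. Consider a user $u$ at distance $\rho>80d$ from $o$ whose ball meets $Z$. One of the $2d$ points $y=o\pm40\sqrt d\,e_i$ satisfies
\[
|u-y|^2\le\rho^2-80\rho+1600d<(\rho-30)^2\le r_u^2 .
\]
By (S1), there are at most $2dsn\le n/20$ such users. So the set $H$ of users whose balls miss $Z$ has size at least $0.9n$. Lemma~\ref{lem:zone}, with $A=U$, $\eta=n/(2k)$ and $b=0$, shows that $\pone$ can keep $0.45^2n/k\ge n/(5k)$ users.

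\item Suppose that $|V|>n/20$. Let $K=\lfloor k/(40(d+1))\rfloor$, and take $D$ from Lemma~\ref{lem:scattered}. Repeat the following step, up to $K$ times. Find a closed unit ball containing more than $n/(40kD)$ of the remaining users of $V$, and delete all users in the concentric open ball of radius $10$. In total, at most $Km\le n/40$ users are deleted.

If at some step no such ball exists, then the remaining set has at least $n/40$ users and satisfies the hypothesis of Lemma~\ref{lem:scattered}. Hence $\pone$ can keep $nd^{-O(\log d)}$ users.

Otherwise, we obtain $K$ unit balls whose centers are at mutual distance at least $9$. Write $k=k_1+\dots+k_K$, where $1\le k_j\le\kappa=\lceil k/K\rceil=O(d)$. For the users in the $j$-th ball, $\pone$ follows the strategy of Theorem~\ref{thm:few} for $VG(k_j,k_j)$, with its facilities projected into that ball. Only points within distance $3$ of the center can win these users, and the $K$ regions so defined are disjoint.

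Call $j$ \emph{good} if its region contains at most $k_j$ points of $Q$. Counting the points of $Q$ shows that the number of other indices is at most $\sum_{j\text{ good}}k_j$. So at least $K/(\kappa+1)$ indices are good, and $\pone$ keeps at least
\[
\frac K{\kappa+1}\cdot\frac n{40kD}\cdot\frac1{\kappa^C(d+1)}=nd^{-O(1)}
\]
users.
\end{enumerate}
For $C'$ large enough, both bounds in the second case are at least $n/(5k)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For any fixed number of facilities per player, the first player can secure a share of the same order in $d$ as a centerpoint secures in $VG(1,1)$, and no more. When the number of facilities is at least $d^{C'\log d}$, the dimension affects the share by a factor of at most $5$. Table~\ref{table:summary} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
Range & Lower bound & Upper bound\\\hline
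all $k,d\ge1$ & $1/(k^C(d+1))$ & $1/(\max\{k,d\}+1)$\\
$d\ge2$ and $k\ge d^{C'\log d}$ & $1/(5k)$ & $1/(k+1)$
\end{tabular}
\caption{Bounds on the worst-case share $\sigma_d(k,k)$.\label{table:summary}}
\end{table}

Between these two extremes, our bounds differ by a factor polynomial in $k$. Is $\sigma_d(k,k)=\Theta(1/(k+d))$ throughout? We have not tried to optimize $C$, and our value $2^{49}+10$ has only asymptotic meaning. What is the right constant for two facilities each, that is, how does $d\,\sigma_d(2,2)$ behave as $d$ grows? Our strategies use a fixed point and an exact maximum coverage. Can comparable strategies be computed in time polynomial in $n$, $k$ and $d$? Finally, Chawla et al.~\cite{chawla} showed that the bound $1/(d+1)$ for one facility survives when both players are confined to a finite set of sites. Lemmas~\ref{lem:merge} and~\ref{lem:narrow} depend on free placement. Does a bound polynomial in $1/d$ hold in their model for two facilities each?

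\end{document}
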